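\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\mtx}[1]{\bm{#1}}
\newcommand{\tns}[1]{\bm{\mathcal{#1}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cp}[1]{[\![#1]\!]}
\newcommand{\lowerr}{\underline{\varepsilon}}
\newcommand{\upperr}{\overline{\varepsilon}}

\title{Slicing FUTON: A Short Proof of the Error Theorem\\ for Fourier Tensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
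Fourier tensor networks (FUTONs) are implicit neural representations whose accuracy can be bounded before they are trained. Ashtari et al.\ proved that, with a linear head, the optimal squared error is a truncation error plus a best low-rank error, and enclosed the latter between two computable bounds. Their proof transports the parameters through factorized Gram matrices and their pseudoinverses, and imports the theorems of Eckart--Young--Mirsky and de Silva--Lim. We prove the full theorem, for arbitrary bases and on sampling grids, in about a page and without these tools. We treat the functions themselves as tensors, which makes the change of basis unnecessary. What remains follows from Pythagoras, the spectral theorem, and one operation, the \textbf{slice} of a tensor by a vector. Universal approximation, with the original rank bound, takes a few more lines.
\end{abstract}

\section{Introduction} \label{sec:introduction}

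An \emph{implicit neural representation} (INR) stores a signal as a trainable function of its coordinates. For most architectures, the only way to learn how well a model of a given size fits a given signal is to train it. The \emph{Fourier Tensor Network} (FUTON) of Ashtari, Behmandpoor, Deligiannis, and Pi\v{z}urica~\cite{futon} is an exception. It is a truncated series whose coefficient tensor has canonical polyadic (CP) rank at most $R$. The main theorem of~\cite{futon}, stated there as Prop.~1 and in full generality as Thm.~4, determines its best error with a linear head and brackets that error by singular value decompositions (SVDs).

The proof in~\cite{futon}, the only one we know, has two sources of overhead: (1)~\emph{coordinates}, since a basis that is redundant or not orthonormal must be orthonormalized, the parameters mapped forth and back, and the outcome shown not to depend on these choices; and (2)~\emph{imported theorems}, which supply the lower bound and the failure of attainment. Universal approximation is proved separately, from two more theorems and a lemma.

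We remove the first by noting that the FUTONs are, by their definition, the tensors of rank at most $R$ in a tensor product of function spaces. We remove the second by slicing. Slicing along singular vectors, one mode after another, builds the upper bound. Slicing along vectors that \emph{annihilate} the terms of a competing approximation gives both the lower bound and the failure of attainment.

\paragraph{Contributions.} The theorems are those of~\cite{futon}. This note offers:
\begin{itemize}
    \item \textbf{Error theorem:} A proof of all its parts (Thm.~\ref{thm:error}) that quotes no result on low-rank approximation and uses no Gram factorization or pseudoinverse.
    \item \textbf{Universal approximation:} A derivation from the same construction (Thm.~\ref{thm:universal}), with no separate rank lemma or convergence theorem.
    \item \textbf{Ties:} An example showing how the basis independence of the upper bound must be read when singular values repeat (Rem.~\ref{rem:ties}).
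\end{itemize}

\paragraph{Notation.} As in~\cite{futon}, $\vct{a}$ is a vector, $\mtx{A}$ a matrix, and $\tns{A}$ a tensor. All spaces are real. Arrays carry the Frobenius norm, and signals the $L^2$ norm, $\norm{\vct{s}}^2=\sum_d\int s_d^2$. A \emph{product} is a tensor $\vct{b}_1\otimes\cdots\otimes\vct{b}_T$, possibly zero, and a tensor has \emph{rank at most $R$} if it is a sum of $R$ products. We write $\varepsilon_R(\tns{A})$ for the distance from $\tns{A}$ to the set of such tensors. For matrices with $R$ columns, $\cp{\mtx{A}_1,\ldots,\mtx{A}_T}$ is the sum over $r$ of the products of their $r$th columns.

\section{Related Work} \label{sec:related_work}

\paragraph{Separated Representations.}
Sums of products of univariate functions are a standard numerical tool~\cite{beylkin}, and so is the basis-free view of them as elements of a tensor product of Hilbert spaces~\cite{hackbusch}. Closest to this note is~\cite{futon}, whose use of Pythagoras for the error split we keep. Hu et al.~\cite{tensorspectra} also separate a spectral error from a CP-rank error, for high-dimensional differential equations. Batley et al.~\cite{batley} obtain universality of CP models from the Stone--Weierstrass theorem; we use the textbook argument that applies Parseval's identity to one variable at a time.

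\paragraph{Orthogonal Rank-1 Expansions.}
The tree of SVDs that defines the upper bound is the PARATREE decomposition of Salmi et al.~\cite{salmi}, found independently by Batselier et al.~\cite{batselier} as TTr1SVD. Our reason for the orthogonality of its terms, and the idea of bounding the rank by counting them, both appear in~\cite{batselier}.

\paragraph{Lower Bounds.}
For matrices, the lower bound is the theorem of Eckart and Young~\cite{eckart}, extended to other norms by Mirsky~\cite{mirsky}. We prove it directly by choosing orthonormal vectors in the nested spans of the singular vectors, a device from the theory of eigenvalue sums associated with Hersch and Zwahlen (see~\cite{fulton}). Our tensor without a best approximation is, up to relabeling, the principal example of de Silva and Lim~\cite{desilva}. Bounding its rank by annihilating a term is an instance of the substitution method~\cite{bcs}.

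\section{Preliminaries} \label{sec:preliminaries}

\subsection{Signals as Tensors} \label{sec:signals}

Let $\X=\X_1\times\cdots\times\X_C$ be a product of $\sigma$-finite measure spaces. This covers both settings of~\cite{futon}, the unit cube and a sampling grid with the uniform measure. Axis $c$ has a vector $\vct{\varphi}_c$ of $K_c$ square-integrable functions, which may be linearly dependent. Let $\Hs_c\subseteq L^2(\X_c)$ be their span, and put $\Hs_{C+1}=\R^D$ and $n_m=\dim\Hs_m$. We assume $n_m\ge1$ for every \emph{mode} $m$, since otherwise the model is zero and there is nothing to prove.

Let $\V_K\subseteq L^2(\X;\R^D)$ be spanned by the functions $h_1(x_1)\cdots h_C(x_C)\,\vct{v}$ with $h_c\in\Hs_c$ and $\vct{v}\in\R^D$. By Fubini's theorem, the inner product of two such functions is the product of the inner products of their factors. Thus
\[
    \V_K=\Hs_1\otimes\cdots\otimes\Hs_{C+1}
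\]
as a Euclidean space. The \emph{truncation} $\vct{s}_K$ of a signal $\vct{s}$ is its orthogonal projection onto $\V_K$.

To state the results in the form of~\cite{futon}, take any orthonormal basis $\vct{\xi}_c$ of $\Hs_c$ and write $\vct{\varphi}_c=\mtx{B}_c^\top\vct{\xi}_c$. These bases, with the standard one of $\R^D$, identify $\V_K$ with $\R^{n_1\times\cdots\times n_{C+1}}$, preserving norms and products. Under this identification, $\vct{s}_K$ is the \emph{coefficient tensor} $\tns{Z}$, with entries $\inner{s_d}{\prod_c\xi_{c,j_c}}$.

\subsection{Slices} \label{sec:slices}

For a nonempty proper subset $\Ss$ of the modes of a tensor $\tns{A}$, let $\Hs_\Ss=\bigotimes_{m\in\Ss}\Hs_m$, of dimension $n$. The \emph{slice} $\vct{q}\bullet\tns{A}$ by $\vct{q}\in\Hs_\Ss$ is the partial inner product over these modes, defined by linear extension of $\vct{q}\bullet(\vct{p}\otimes\vct{w})=\inner{\vct{q}}{\vct{p}}\,\vct{w}$. For any orthonormal basis $\vct{a}_1,\ldots,\vct{a}_n$ of $\Hs_\Ss$,
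\begin{equation} \label{eq:slices}
    \tns{A}=\sum_{i=1}^n\vct{a}_i\otimes(\vct{a}_i\bullet\tns{A}),
    \qquad
    \norm{\tns{A}}^2=\sum_{i=1}^n\norm{\vct{a}_i\bullet\tns{A}}^2 .
\end{equation}
The first identity is linear and holds for $\vct{p}\otimes\vct{w}$; its terms are orthogonal, which gives the second.

Call the basis \emph{singular} for $\tns{A}$ if the slices $\vct{a}_i\bullet\tns{A}$ are pairwise orthogonal, with norms $\sigma_1\ge\cdots\ge\sigma_n$. In orthonormal coordinates, $\vct{q}\bullet\tns{A}$ is $\vct{q}^\top\tns{A}_{\langle\Ss\rangle}$, where $\tns{A}_{\langle\Ss\rangle}$ is the matrix whose rows are indexed by the modes in $\Ss$. So the singular bases are the ordered orthonormal eigenbases of $\tns{A}_{\langle\Ss\rangle}\tns{A}_{\langle\Ss\rangle}^\top$. They exist by the spectral theorem, the $\sigma_i$ are the singular values $\sigma_i(\tns{A}_{\langle\Ss\rangle})$ padded with zeros, and~\eqref{eq:slices} is then an SVD.

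\section{Methods} \label{sec:methods}

\subsection{FUTON and Its Expressivity} \label{sec:futon}

A FUTON of rank $R$ with a linear head has parameters $\vct{\theta}=(\mtx{U}^{(1)},\ldots,\mtx{U}^{(C)},\mtx{V})$, with columns $\vct{u}^{(c)}_r\in\R^{K_c}$ and $\vct{v}_r\in\R^D$, and computes
\begin{equation} \label{eq:futon}
    \hat{\vct{s}}_{\vct{\theta}}(\vct{x})=\sum_{r=1}^R\Big(\prod_{c=1}^C\vct{\varphi}_c(x_c)^\top\vct{u}^{(c)}_r\Big)\,\vct{v}_r .
\end{equation}

\begin{theorem}[Universal Approximation; Thm.~3 of~\cite{futon}; proof in App.~\ref{sec:proof_universal}] \label{thm:universal}
    Fix an orthonormal basis $(\varphi_k)_{k\ge0}$ of $L^2([0,1])$, a signal $\vct{s}\in L^2([0,1]^C;\R^D)$, and $\varepsilon>0$. For every sufficiently large integer $K$, some FUTON of rank $R=K^{C-1}\min\{K,D\}$ that uses $\varphi_0,\ldots,\varphi_{K-1}$ on each axis satisfies $\norm{\vct{s}-\hat{\vct{s}}_{\vct{\theta}}}<\varepsilon$. In particular, each output component has $L^2$ error below $\varepsilon$.
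\end{theorem}

\subsection{Error Analysis} \label{sec:error_analysis}

\begin{theorem}[Error of FUTON; Thm.~4 of~\cite{futon}; proof in App.~\ref{sec:proof_error}] \label{thm:error}
    For $\vct{s}\in L^2(\X;\R^D)$ and $R\ge1$, the following hold.
    \begin{enumerate}[leftmargin=*,itemsep=2pt]
        \item \emph{Error split.} We have $\norm{\vct{s}-\vct{s}_K}^2=\norm{\vct{s}}^2-\norm{\tns{Z}}^2$ and, for all $\vct{\theta}$,
        \[
            \norm{\vct{s}-\hat{\vct{s}}_{\vct{\theta}}}^2=\norm{\vct{s}-\vct{s}_K}^2+\norm{\tns{Z}-\cp{\mtx{B}_1\mtx{U}^{(1)},\ldots,\mtx{B}_C\mtx{U}^{(C)},\mtx{V}}}^2 .
        \]
        \item \emph{Optimal error.} $\inf_{\vct{\theta}}\norm{\vct{s}-\hat{\vct{s}}_{\vct{\theta}}}^2=\norm{\vct{s}-\vct{s}_K}^2+\varepsilon_R(\tns{Z})^2$.
        \item \emph{Bracket.} Nested SVDs, in any order of the modes, write $\tns{Z}$ as a sum of pairwise orthogonal products. Let $\upperr_R$ be the distance from $\tns{Z}$ to the sum of the $R$ largest in norm, and let
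        \[
            \lowerr_R^2=\max_{\emptyset\ne\Ss\subsetneq\{1,\ldots,C+1\}}\ \sum_{i>R}\sigma_i^2(\tns{Z}_{\langle\Ss\rangle}).
        \]
        Then $\lowerr_R\le\varepsilon_R(\tns{Z})\le\upperr_R$. The retained terms form a FUTON, called \emph{certified}, whose squared error equals $\norm{\vct{s}-\vct{s}_K}^2+\upperr_R^2$.
        \item \emph{Attainment.} If $n_m>1$ for at most two modes, then $\lowerr_R=\varepsilon_R(\tns{Z})=\upperr_R$, and the certified FUTON attains the infimum in~(2). If $n_m>1$ for three or more modes, there is a signal for which the infimum at $R=2$ is not attained.
    \end{enumerate}
    The quantities $\norm{\vct{s}-\vct{s}_K}$, $\varepsilon_R(\tns{Z})$, and $\lowerr_R$ depend on the bases only through the spaces $\Hs_c$. So do the possible nested-SVD expansions, viewed as sums of functions, and their values of $\upperr_R$.
\end{theorem}

For orthonormal bases one may take $\vct{\xi}_c=\vct{\varphi}_c$ and $\mtx{B}_c=\mtx{I}$. Then $\tns{Z}$ holds the generalized Fourier coefficients of $\vct{s}$, and (1)--(3) become Prop.~1 of~\cite{futon}.

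\begin{remark}[Repeated singular values] \label{rem:ties}
    Like the invariance argument in~\cite{futon}, the last sentence of the theorem compares \emph{corresponding} choices of singular vectors. This cannot be avoided. Take $\tns{Z}=\vct{e}_1^{\otimes3}+\vct{e}_2^{\otimes3}\in\R^{2\times2\times2}$, for which every orthonormal basis of the first mode is singular. The standard basis yields two nonzero terms, so $\upperr_2=0$. The basis $(\vct{e}_1\pm\vct{e}_2)/\sqrt2$ has slices $\operatorname{diag}(1,\pm1)/\sqrt2$, which yield four terms of squared norm $1/2$, so $\upperr_2=1$. Items (1)--(4) hold for every choice.
\end{remark}

\section{Conclusion} \label{sec:conclusion}

Once FUTONs are read as low-rank tensors of functions, their error analysis reduces to Pythagoras and the slice identities~\eqref{eq:slices}. Table~\ref{tab:comparison} shows what replaces each part of the earlier proofs.

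\begin{table}[ht]
    \caption{\textbf{The two proofs compared.} Numbered results in the middle column are those of~\cite{futon}.}
    \label{tab:comparison}
    \centering
    \small
    \begin{tabular}{@{}lp{5.9cm}p{4.9cm}@{}}
        \toprule
        Step & In~\cite{futon} & Here \\
        \midrule
        Arbitrary bases & Gram factorization and pseudoinverses (Lem.~2), mode products & The definition of a span \\
        Basis independence & A rotation of each mode & Built into the definitions \\
        Upper bound & Nested SVDs (Lem.~3) & The same tree, from~\eqref{eq:slices} \\
        Lower bound & Eckart--Young--Mirsky, quoted & Proved by annihilating $R$ terms \\
        Non-attainment & de Silva--Lim, quoted & Proved by annihilating one term \\
        Universality & Thms.~1 and~2, and Lem.~1 & Parseval, and the size of the tree \\
        \bottomrule
    \end{tabular}
\end{table}

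\paragraph{Limitations.} The original proof is already elementary, and each device used here is classical (Sec.~\ref{sec:related_work}). The gain lies in fewer steps and fewer prerequisites. The bracket is no tighter than before, and it still concerns the linear head only.

\appendix
\section*{Supplementary Material}

Appendix~\ref{sec:proof_error} proves the error theorem from the definitions of Sec.~\ref{sec:preliminaries}. Appendix~\ref{sec:proof_universal} deduces universal approximation.

\section{Proof of Thm.~\ref{thm:error}} \label{sec:proof_error}

\paragraph{Items (1) and (2).}
As $\vct{u}$ ranges over $\R^{K_c}$, the function $\vct{\varphi}_c^\top\vct{u}$ ranges over $\Hs_c$. So, by~\eqref{eq:futon}, \emph{the FUTONs are exactly the elements of $\V_K$ of rank at most $R$}. Since $\vct{s}-\vct{s}_K\perp\V_K$,
\begin{equation} \label{eq:pythagoras}
    \norm{\vct{s}-\vct{y}}^2=\norm{\vct{s}-\vct{s}_K}^2+\norm{\vct{s}_K-\vct{y}}^2\qquad(\vct{y}\in\V_K).
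\end{equation}
The infimum over FUTONs gives~(2). The cases $\vct{y}=\vct{0}$ and $\vct{y}=\hat{\vct{s}}_{\vct{\theta}}$ give~(1), because $\vct{\varphi}_c^\top\vct{u}=\vct{\xi}_c^\top\mtx{B}_c\vct{u}$ has coordinates $\mtx{B}_c\vct{u}$.

\paragraph{Item (3), lower bound.}
Fix $\Ss$ and a basis $\vct{a}_1,\ldots,\vct{a}_n$ of $\Hs_\Ss$ that is singular for $\tns{Z}$. Any $\tns{Y}$ of rank at most $R$ has the form $\sum_{r=1}^R\vct{q}_r\otimes\vct{w}_r$ with $\vct{q}_r\in\Hs_\Ss$. Continue the list $\vct{q}_1,\ldots,\vct{q}_R$ by choosing, for $R<i\le n$ in turn, a unit vector
\[
    \vct{q}_i\in\operatorname{span}\{\vct{a}_1,\ldots,\vct{a}_i\},\qquad \vct{q}_i\perp\vct{q}_1,\ldots,\vct{q}_{i-1}.
\]
This imposes $i-1$ linear conditions in dimension $i$, so it is possible. The new vectors are orthonormal and satisfy $\vct{q}_i\bullet\tns{Y}=\vct{0}$. Complete them to an orthonormal basis and apply~\eqref{eq:slices} to $\tns{Z}-\tns{Y}$. As the slices $\vct{a}_j\bullet\tns{Z}$ are orthogonal with norms $\sigma_j$,
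\[
    \norm{\tns{Z}-\tns{Y}}^2\ \ge\ \sum_{i>R}\norm{\vct{q}_i\bullet\tns{Z}}^2
    \ =\ \sum_{i>R}\sum_{j\le i}\inner{\vct{q}_i}{\vct{a}_j}^2\sigma_j^2
    \ \ge\ \sum_{i>R}\sigma_i^2 .
\]

\paragraph{Item (3), upper bound.}
Number the modes in the chosen order. Nested SVDs start from the single term $\tns{Z}$ and, for $m=1,\ldots,C$, split each current term into $n_m$ terms by~\eqref{eq:slices}:
\begin{equation} \label{eq:tree}
    \vct{b}_1\otimes\cdots\otimes\vct{b}_{m-1}\otimes\tns{A}
    =\sum_{i=1}^{n_m}\vct{b}_1\otimes\cdots\otimes\vct{b}_{m-1}\otimes\vct{a}_i\otimes(\vct{a}_i\bullet\tns{A}),
\end{equation}
where the basis $(\vct{a}_i)$ of $\Hs_m$ is singular for $\tns{A}$. This ends with $n_1\cdots n_C$ products that sum to $\tns{Z}$. Any two are orthogonal, since they have orthogonal factors in the mode where they separated. (Writing each nonzero term as its norm times a unit tensor gives the weighted orthonormal form used in~\cite{futon}.) The $R$ largest, or all if there are fewer, sum to a tensor of rank at most $R$, hence to a FUTON. So $\varepsilon_R(\tns{Z})\le\upperr_R$, and~\eqref{eq:pythagoras} gives that FUTON's error.

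\paragraph{Item (4), at most two nontrivial modes.}
If $n_m=1$ or $\tns{A}$ is a product, there is at most one nonzero singular value, so the split~\eqref{eq:tree} only adds zero terms. If at most one mode has $n_m>1$, then $\tns{Z}$ is a product and $\upperr_R=0$. If two do, let $m$ be the earlier. The splits before $m$ leave $\tns{Z}$ whole. The split at $m$ yields products of norms $\sigma_i(\tns{Z}_{\langle\{m\}\rangle})$, and later splits leave these whole. Thus $\upperr_R^2=\sum_{i>R}\sigma_i^2(\tns{Z}_{\langle\{m\}\rangle})\le\lowerr_R^2$. In both cases the bracket closes, and the certified FUTON is optimal.

\paragraph{Item (4), three or more nontrivial modes.}
In $\R^{2\times2\times2}$, put
\[
    \tns{Z}_t=\vct{e}_1\otimes\mtx{I}+\vct{e}_2\otimes\mtx{N}_t,\qquad
    \mtx{N}_t=\begin{pmatrix}0&1\\0&t\end{pmatrix}.
\]
For $t\ne0$, both $\mtx{I}$ and $\mtx{N}_t$ are combinations of the rank-1 matrices $\mtx{N}_t$ and $\mtx{N}_t-t\mtx{I}$, so $\tns{Z}_t$ has rank at most $2$. Letting $t\to0$ gives $\varepsilon_2(\tns{Z}_0)=0$.

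Suppose that $\tns{Z}_0=\vct{p}\otimes\mtx{M}+\vct{p}'\otimes\mtx{M}'$ with $\mtx{M},\mtx{M}'$ of rank at most $1$. Slicing by a nonzero $(\alpha,\beta)\perp\vct{p}$ shows that $\alpha\mtx{I}+\beta\mtx{N}_0$ is a multiple of $\mtx{M}'$, so its determinant $\alpha^2$ vanishes. Hence $\vct{p}\perp\vct{e}_2$, and by symmetry $\vct{p}'\perp\vct{e}_2$. Then $\mtx{N}_0=\vct{e}_2\bullet\tns{Z}_0=\mtx{0}$, a contradiction.

For any larger shape, pad $\tns{Z}_0$ with zeros. Both conclusions persist, because padding and restriction to a subarray send products to products. For the signal in $\V_K$ with this coefficient tensor, the infimum at $R=2$ is zero and no FUTON attains it.

\paragraph{Basis independence.}
The projection $\vct{s}_K$, products, slices, and singular bases were defined from the spaces $\Hs_m$ and their inner products alone. The four quantities and the splits~\eqref{eq:tree} involve nothing else. \qed

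\section{Proof of Thm.~\ref{thm:universal}} \label{sec:proof_universal}

For $f\in L^2([0,1]^C)$, let $f_k=\int_0^1f\,\varphi_k(x_1)\,dx_1$. For almost every $(x_2,\ldots,x_C)$, Parseval's identity in $x_1$ reads $\int_0^1f^2\,dx_1=\sum_kf_k^2$. Integrating gives $\norm{f}^2=\sum_k\norm{f_k}^2$ by Tonelli's theorem. Repeating this for each $f_k$ in $x_2$, and so on, and summing over $f=s_1,\ldots,s_D$, we get
\[
    \norm{\vct{s}}^2=\sum_{d=1}^D\ \sum_{k_1,\ldots,k_C\ge0}\inner{s_d}{\varphi_{k_1}\otimes\cdots\otimes\varphi_{k_C}}^2 .
\]
The terms with all $k_c<K$ sum to $\norm{\tns{Z}}^2$, so Thm.~\ref{thm:error}(1) gives $\norm{\vct{s}-\vct{s}_K}<\varepsilon$ for all large $K$. With a largest mode placed last, the splits~\eqref{eq:tree} write $\vct{s}_K$ as a sum of $K^CD/\max\{K,D\}=K^{C-1}\min\{K,D\}$ products. So $\vct{s}_K$ is itself a FUTON of that rank. \qed

\end{document}
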